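# The Sample and Iteration Complexity of FastICA with the tanh and Gauss Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of samples and iterations that FastICA needs to find an independent component in dimension $d$. We analyze the algorithm in common use: the tanh or Gauss nonlinearity, empirical centering and whitening, one random start, and the same data at every step.

If the sources are Gaussian scale mixtures, possibly with different laws, then $n\ge d^3\,\mathrm{polylog}(d)$ samples and $O(\log\log n)$ iterations give error $O(\sqrt{d\log n/n})$ with any prescribed probability below one. For a much wider class of symmetric sources, in which sub-Gaussian and super-Gaussian laws may be mixed, the same holds with a probability bounded below independently of $d$. We also show that order $\log\log d$ iterations are necessary, and that the exponent $3$ is exact for the variant that draws fresh data at each step.

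**Index terms —** Independent component analysis; FastICA; random initialization; sample complexity; Gaussian scale mixtures.

## 1 Introduction

Independent component analysis (ICA) recovers independent signals from their linear mixtures [6]. It is a basic model of unsupervised feature learning and a routine tool in signal processing and neuroimaging. Its most widely used solver is the FastICA algorithm of Hyvärinen and Oja [9, 10].

We observe $n$ independent copies of
$$X=x_0+QS\in\mathbb R^d,\qquad d\ge3,$$
where $Q$ is invertible. The sources $S_1,\dots,S_d$ are independent and symmetric, with $\mathbb ES_i^2=1$ and $\mathbb ES_i^{12}\le K$. Write $\mathbb E_n$ for the sample average, $\widehat\Sigma_X$ for the sample covariance, $\widetilde X=\widehat\Sigma_X^{-1/2}(X-\mathbb E_nX)$, and $\mathsf N(x)=x/\|x\|$. One-unit FastICA draws $\theta_0$ uniformly from the unit sphere and iterates
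$$\theta_{t+1}=\mathsf N\Big(\mathbb E_n\big[\widetilde X\,g(\langle\theta_t,\widetilde X\rangle)-g'(\langle\theta_t,\widetilde X\rangle)\,\theta_t\big]\Big).\tag{1}$$
Throughout, $g$ is one of the two nonlinearities recommended in [9]: $g(y)=\tanh y$, or the "Gauss" function $g(y)=ye^{-y^2/2}$.

The classical theory for these nonlinearities keeps $d$ fixed. It gives local convergence [9, 13] and monotonicity results [16]. Spurious optima of the contrast have been excluded under shape conditions on the sources [4, 14], while spurious attractors exist for some bimodal sources [19].

Guarantees that are polynomial in $d$ concern cumulant-based methods, supplemented by restarts, random jumps or a special initialization [1, 2, 3]. In particular, Auddy and Yuan [2] design a kurtosis-based estimator that attains the minimax rate $\sqrt{d/n}$ once $n\gtrsim d^2$.

The closest work on (1) itself is by Ricci, Bardone and Goldt [17], who ask how many samples FastICA needs to leave a random start. In a model with one non-Gaussian direction, they prove that a *single* step finds that direction when $n\asymp d^4$ and gains nothing when $n$ is polynomially below $d^3$. Repeated steps and reuse of the data are studied there by simulation. We know of no published bound, polynomial in $d$, on the sample size at which the full iteration (1) separates one of $d$ non-Gaussian sources. We prove the following.

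(a) With $d^3\,\mathrm{polylog}(d)$ samples, iteration (1) finds a source in $O(\log\log n)$ steps. It does so with dimension-free probability under a one-dimensional nondegeneracy condition, and with probability close to one for Gaussian scale mixtures.

(b) Order $\log\log d$ steps are needed. With fresh data at each step, order $d^3/\log^2d$ samples per step are needed.

The population analysis starts from Stein's lemma. That lemma, a random rescaling of a Gaussian, and invariant cones were combined in [11] to study an EM operator of tanh type, and we use the same tools. The convexity in squared weights that we need is familiar for Gaussian mixtures [7]. To bound the time spent near unstable fixed points, we show that the iteration expands volume, an idea related to density Lyapunov functions [15].

To pass to the sample we use auxiliary sequences, as in leave-one-out analyses [5]. Ours leave out every subset of the sources, and errors are measured in the order of weak majorization.

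Sections 2–4 describe the operator, its relation to power iteration, and the random start. Section 5 states the main theorem. Sections 6 and 7 contain the population and sample arguments, and Section 8 lists what remains open. Supporting lemmas are proved in the appendix.

## 2 The Empirical and Population FastICA Operator

Constants $c,C>0$ depend only on $K$ and may change from line to line. Products and powers of vectors are entrywise. For $J\subseteq[d]$, the vector $x_J$ keeps the coordinates of $x$ in $J$ and sets the others to zero, and $x_{-J}=x-x_J$. The letter $W$ denotes a standard Gaussian independent of $S$, and $\kappa_i=\mathbb ES_i^4-3$.

The output of (1) is $\langle\theta_t,\widetilde X\rangle=\langle v_t,S-\mathbb E_nS\rangle$, where $v_t=Q^\top\widehat\Sigma_X^{-1/2}\theta_t$. Put $u_t=\mathsf N(v_t)$. Then $\|(u_t)_{-i}\|$ measures how much the other sources contaminate the estimate of source $i$.

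Let $\widehat\Sigma$ be the sample covariance of $S$. The matrix $O=\widehat\Sigma_X^{-1/2}Q\widehat\Sigma^{1/2}$ is orthogonal, and $v_t=\widehat\Sigma^{-1/2}O^\top\theta_t$. Hence $w_0=O^\top\theta_0$ is uniform and independent of the data, $u_0=\mathsf N(\widehat\Sigma^{-1/2}w_0)$, and
$$u_{t+1}=\mathsf N\Big(\widehat\Sigma^{-1}\big\{\mathbb E_n[(S-\mathbb E_nS)g(Y)]-\mathbb E_n[g'(Y)]\,\widehat\Sigma v_t\big\}\Big).\tag{2}$$
Here $Y=\langle v_t,S-\mathbb E_nS\rangle$ and $v_t=u_t/(u_t^\top\widehat\Sigma u_t)^{1/2}$.

The population operator, with a shift $b$ that will account for centering, is
$$T(w,b)=\mathbb E\big[S\,g(\langle w,S\rangle+b)-g'(\langle w,S\rangle+b)\,w\big].$$
We omit $b$ when it is zero. The population iterates are $w_{t+1}=\mathsf N(T(w_t))$. We also need the response of one source in Gaussian noise:
$$\bar A_i(a)=a^{-3}\,\mathbb E\big[S_i\,g(Y_a)-a\,g'(Y_a)\big],\qquad Y_a=aS_i+\sqrt{1-a^2}\,W.$$

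**Lemma 1.** *We have $T_i(w,b)=w_i^3A_i(w,b)$, where $|A_i|\le C$ and $A_i$ is $C$-Lipschitz. The function $\bar A_i$ is even and extends continuously to $[-1,1]$. Let $g_3=\mathbb Eg'''(W)$, which is nonzero. For unit $w$,*
$$|A_i(w)-\bar A_i(w_i)|\le C\max_{j\ne i}w_j^2,\qquad|\bar A_i(a)-\kappa_ig_3/6|\le Ca^2.$$

Call $S_i$ a *Gaussian scale mixture* if $S_i=\sqrt{\tau_i}\,W_i$, with $W_i$ standard Gaussian and $\tau_i\ge0$ independent of it. Then $\mathbb E\tau_i=1$ and $\kappa_i=3\operatorname{Var}\tau_i$. The Laplace, logistic, Student and Bernoulli–Gaussian laws are examples. Define
$$L_j(y)=\mathbb Ee^{-y\tau_j},\qquad\varphi_j=1+L_j'/L_j,\qquad\Phi(s,p)=\prod_jL_j(sp_j).$$
Let $\mu(s)=1/\sinh(\pi\sqrt{s/2})$ for tanh and $\mu(s)=2\sqrt{s/\pi}\,e^{-s}$ for Gauss. Both are probability densities on $(0,\infty)$.

**Lemma 2.** *Let the sources be Gaussian scale mixtures, $\|w\|\le1$ and $p=w^2$. Then*
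$$T_i(w)=-w_i\,m_i(p),\qquad m_i(p)=\int_0^\infty\varphi_i(sp_i)\Phi(s,p)\mu(s)\,ds.$$
*Moreover $0\le\varphi_j\le1$, $\varphi_j'\ge0$ and $e^{-s}\le\Phi\le1$. If $\kappa_i\ge c$, then $\varphi_i'\ge c$ on $[0,1]$ and $cp_i\le m_i(p)\le Cp_i$.*

From now on we make the following assumption.

**Assumption A.** $|\bar A_i(a)|\ge1/K$ for all $i$ and all $a\in(0,1]$.

**Remark 1.** At $a=1$ this is the usual condition for local convergence [9]. As $a\to0$ it gives $|\kappa_i|\ge c$. For a scale mixture it is equivalent, up to the value of $K$, to $\kappa_i\ge c$: apply Lemma 2 to the pair $(S_i,W)$.

For tanh it also holds for binary and uniform sources. Indeed, $a^3\bar A_i(a)=\mathbb Ef'(S_i^*)-\mathbb Ef'(S_i)$, where $f(y)=\mathbb Eg(ay+\sqrt{1-a^2}W)$ and $S_i^*$ is the zero-bias transform of $S_i$ [8]. The function $f'$ is even and strictly decreasing in $|y|$. For these two laws $|S_i^*|$ is stochastically smaller than $|S_i|$, and $\kappa_i\neq0$. So the continuous function $\bar A_i$ has no zero on $[0,1]$. Sources of all these kinds may appear together.

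## 3 Relationship to Tensor Power Iteration

For the cubic nonlinearity, $T_i(w)=\kappa_iw_i^3$. This is power iteration on an orthogonally decomposable tensor [1], and it becomes linear in logarithmic coordinates. We use those coordinates for our $g$ as well.

Write $w_0=Z/\|Z\|$ with $Z\sim N(0,\mathrm{Id})$, and $p(t)=w_t^2$. Represent a probability vector $p$ by any $x\in\mathbb R^d$ with $p_j\propto e^{x_j}/|\kappa_j|$, and start from $x_j(0)=\log(|\kappa_j|Z_j^2)$. Since $p_i(t+1)\propto p_i(t)^3A_i(w_t)^2$, we may take
$$x(t+1)=3x(t)+r(t),\qquad r_i=2\log\Big|\frac{A_i}{\kappa_iA_0}\Big|,\tag{3}$$
where $A_0$ is any nonzero quantity that does not depend on $i$. Therefore
$$x(t)=3^t\big(x(0)+h(t)\big),\qquad h(t)=\sum_{s<t}3^{-s-1}r(s).\tag{4}$$
If $\|r(s)\|_\infty\le C$ for all $s<t$, this gives
$$p_j(t)\propto(\lambda_jZ_j^2)^{q},\qquad q=3^t,\quad c\le\lambda_j\le C.\tag{5}$$

In the cubic case $r=0$, and the largest coordinate of $x(0)$ wins. Here $r$ is of order one as soon as a few coordinates carry constant mass. It can then change the winner or produce a near tie, and the main task is to show that long ties are unlikely.

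## 4 Initialization

By Lemma 1 and Assumption A, there is a constant $\varepsilon_0\in(0,1/2)$ such that, for unit $w$,
$$\max_{j\ne i}w_j^2\le\varepsilon_0\quad\Longrightarrow\quad|A_i(w)|\ge\frac1{2K}.\tag{6}$$
Also $\|T(u)_{-i}\|\le C\|u_{-i}\|^3$. So there are constants $C_1$ and $\rho_0<1$, with $8C_1\rho_0^2\le1$, such that
$$\|\mathsf N(T(u)+e)_{-i}\|\le C_1\big(\|u_{-i}\|^3+\|e\|\big)\tag{7}$$
for every unit $u$ in the cone $\|u_{-i}\|\le\rho_0$ and every $\|e\|\le c$.

Let $\|x\|_{(k)}=\max_{|J|=k}\|x_J\|$. Write $x\preceq y$ if $\|x\|_{(k)}\le\|y\|_{(k)}$ for all $k$; that is, $x^2$ is weakly majorized by $y^2$. We say that $w_0$ is *regular up to time $t_0$* if $w_t^3\preceq C\,T(w_t)$ for all $t<t_0$. We say that it is *$t_0$-good* if, in addition, $\|(w_{t_0})_{-i}\|\le\rho_0/2$ for some $i$. For $\delta\in(0,1/4)$, put $\ell=\log(d/\delta)$.

**Lemma 3.** *Let $w_0$ be uniform on the sphere.*

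*(a) With probability at least $c$, it is $t_0$-good for some $t_0\le2\log_3\log d+C$.*

*(b) If the sources are Gaussian scale mixtures, then with probability at least $1-\delta$ it is $t_0$-good for some $t_0\le C\log(\ell/\delta)$.*

The proof is in Section 6. The next lemma gives two limits on what a random start can achieve.

**Lemma 4.** *(a) With probability at least $1-Cd^{-1/3}$, we have $\|w_t\|_\infty\le d^{-1/8}$ whenever $3^t\le c\log d$.*

*(b) Run (1) with $\widetilde X=S$ and a fresh sample of size $n$ at each step. If $d\le n\le cd^3/\log^2d$, then with probability at least $1-C/\sqrt d$,*
$$\|\theta_t\|_\infty\le C\sqrt{(\log d)/d}\qquad\text{for all }t\le\sqrt d.$$

## 5 Main Theorem

**Theorem 1.** *Let Assumption A hold, and run (1) on one sample of size $n$ from one uniform start.*

*(a) If $n\ge Cd^3(\log d)^C$, then with probability at least $c$ there is an index $i$ such that*
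$$\|(u_t)_{-i}\|\le C\sqrt{\frac{d\log n}{n}}\tag{8}$$
*for all $t\ge C\log\log n$.*

*(b) If the sources are Gaussian scale mixtures and $n\ge d^3(\ell/\delta)^C$, then with probability at least $1-\delta$ there is an index $i$ such that (8) holds for all $t\ge C(\log\log n+\log(1/\delta))$.*

The error in (8) is within a factor $\sqrt{\log n}$ of the minimax rate for ICA found in [2]. Theorem 1 follows from Lemma 3 and the following comparison of the two iterations.

**Lemma 5.** *Fix $w_0$ that is regular up to time $t_0$, and let $n\ge C^{t_0+1}d^3\log^2n$. With probability at least $1-Cd^3\log^2n/n$ over the sample,*
$$u_t-w_t\preceq\tfrac{\rho_0}{2}\,w_t\qquad\text{for all }t\le t_0.$$

For large $d$, (6) shows that the trajectory in Lemma 4(a) is regular. So Lemma 5 carries that lower bound over to the empirical iterates: at these sample sizes, they too need $\log_3\log d-O(1)$ steps.

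## 6 Proof of Lemma 3

### 6.1 General sources

If $d$ is bounded by a constant, then $w_0$ is $0$-good with probability at least $c$. So let $d$ be large.

Take $A_0=g_3/6$ in (3), and let $t^*$ be the first time at which $\|p(t)\|_\infty>\varepsilon_0$. For $t<t^*$, Lemma 1 and (6) give $|A_j(w_t)|\ge c$ for all $j$, and $\|r(t)\|_\infty\le C\|p(t)\|_\infty$. Thus (5) holds up to time $t^*$.

By Lemma A.1, outside an event of probability $Cd^{-1/3}$ we have $\|p(t)\|_\infty\le d^{-1/4}$ whenever $t\le t^*$ and $3^t\le c\log d$. Hence, by (4),
$$3^{t^*}>c\log d,\qquad\|h(t)\|_\infty\le C_2/\log d\quad\text{for }t\le t^*.$$
This also proves Lemma 4(a).

Let $\Lambda$ be a large constant. By Lemma A.2, with probability at least $e^{-C\Lambda}/2$ the largest coordinate of $x(0)$, say the $i$th, exceeds all others by $\Lambda/\log d$. For large $d$, this event and the previous one hold together with probability at least $c$.

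By (4), coordinate $i$ then leads by at least $3^t(\Lambda-2C_2)/\log d$ at each time $t\le t^*$. A lead of $\log d+C$ forces $p_i>1/2$, so $t^*\le2\log_3\log d+C$. At time $t^*$,
$$\max_{j\ne i}p_j\le\vartheta:=Ce^{-c(\Lambda-2C_2)}.$$
Take $\Lambda$ so large that $\vartheta<\varepsilon_0$. Then $p_i(t^*)>\varepsilon_0$, and (6) gives
$$|T_i(w_{t^*})|\ge\varepsilon_0^{3/2}/(2K),\qquad\|T(w_{t^*})_{-i}\|\le C\vartheta.$$
The first bound implies $w_{t^*}^3\preceq C\,T(w_{t^*})$. For $\Lambda$ large enough, the two bounds show that $w_0$ is $(t^*+1)$-good.

### 6.2 Gaussian scale mixtures

By Lemma 2, $|A_i|\ge c$ on the unit ball, so every trajectory is regular. It remains to bound the time at which one coordinate takes over.

**Step 1: the iteration is a diffeomorphism.** Let $H(y)=\int e^{-sy}\mu(s)\,ds$ and $V=\sum_jp_j\tau_j$. The proof of Lemma 2 shows that $m_i=\mathbb E[(1-\tau_i)H(V)]$. Subtracting $H(V-p_i\tau_i)$, which is independent of $\tau_i$, gives
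$$A_i=\mathbb E\Big[\tau_i(\tau_i-1)\int_0^1H'(V-yp_i\tau_i)\,dy\Big].$$
Take $A_0=\mathbb EH'(V)/3$ in (3).

On $\{p\ge0,\ \sum_jp_j\le1\}$, both $A_i$ and $A_0$ are at most $-c$. Their partial derivatives in $p$ of order at most two are bounded by $C$, so the same is true of $r_i$. Also $r_i=0$ when $p_i=0$. Therefore
$$|r_i|\le Cp_i,\qquad|\partial_jr_i|\le C(p_i+\mathbf 1_{i=j}).\tag{9}$$

The map $F(x)=3x+r(p(x))$ has derivative $3\,\mathrm{Id}+R(p)$, where
$$R_{ij}=p_j\Big(\partial_jr_i-\sum_lp_l\partial_lr_i\Big),\qquad|R_{ij}|\le Cp_j(p_i+\mathbf 1_{i=j}).\tag{10}$$
So $R$ has trace norm at most $C$, and the moduli of its eigenvalues sum to at most $C$.

The constant vector is an eigenvector of $DF$ with eigenvalue $3$. By Lemma A.3, the map that $DF$ induces modulo constants has an inverse of norm at most $C$. So every eigenvalue of $DF$ has modulus at least $c$. At most $C$ eigenvalues $\lambda$ of $R$ have $|\lambda|\ge1$, and the others satisfy $|1+\lambda/3|\ge e^{-|\lambda|}$. Hence
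$$\mathcal D(p):=|\det(\mathrm{Id}+R(p)/3)|\ge c_0\tag{11}$$
for a constant $c_0>0$. Since $r$ is bounded, $F$ is proper. By Hadamard's theorem, a proper local diffeomorphism of $\mathbb R^d$ is a diffeomorphism.

**Step 2: live coordinates.** Choose a constant $\Lambda\ge1$ with $2\|r\|_\infty\le\Lambda$ everywhere. Let $\Delta_j(t)=\max_lx_l(t)-x_j(t)$. Call $j$ *live* at time $t$ if $\Delta_j(t)\le\Lambda$, and *dead* otherwise. Let $I_t$ be the set of live coordinates.

We have $\Delta_j(t+1)\ge3\Delta_j(t)-\Lambda$, so the gap of a dead coordinate at least doubles at each step. Thus $I_t$ decreases with $t$. The coordinates that have been dead for $k$ steps have total mass at most
$$Cd\,e^{-2^k}.\tag{12}$$
It therefore suffices to prove that $|I_t|=1$ with probability at least $1-\delta$, for some $t\le C\log(\ell/\delta)$.

**Step 3: volume expansion.** Fix a constant integer $N\ge2$ with $c_03^{N-1}\ge2$, and put $n_s=\min(|I_s|,N)$. We claim that, for a constant $\gamma\in(0,1)$, every trajectory with $|I_t|\ge2$ satisfies
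$$\prod_{s<t}3^{n_s-1}\mathcal D(p(s))\ge\ell^{-C}(1+\gamma)^t.\tag{13}$$
Every factor is at least $c_0$, and it is at least $2$ when $|I_s|\ge N$. So it is enough to show that all but $C\log\ell$ of the remaining factors are at least $1+\gamma$.

Let $\vartheta\le1/2$ be a small constant, chosen below. The times with $|I_s|<N$ form fewer than $N$ intervals on which $I_s$ is constant. Discard the first $\log_2\ell+C$ times of each interval. By (12), the dead mass at the remaining times is at most $\vartheta$. The live masses are comparable to one another, so each is at least a constant $c_1$ that does not depend on $\vartheta$.

Next consider
$$\Psi(p)=\int_0^\infty s^{-1}\big(\Phi(s,p)e^{s\sum_jp_j}-1\big)e^{-s}\mu(s)\,ds.$$
On the simplex, $0\le\Psi\le1$ and $\nabla\Psi=m$. With $\varphi=(\varphi_j(sp_j))_j$, the Hessian there is
$$M=\int_0^\infty s\Big(\operatorname{diag}\big(\varphi_j'(sp_j)\big)+\varphi\varphi^\top\Big)\Phi\,\mu\,ds.$$
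By Lemma 2, its eigenvalues are at least $c$. The next iterate is $p^+\propto p\,m^2$, and $m_i\le1$. So convexity gives
$$\Psi(p^+)-\Psi(p)\ge\langle m,p^+-p\rangle\ge\sum_{i<j}p_ip_j(m_i-m_j)^2(m_i+m_j).$$
Thus $\Psi$ never decreases. At any remaining time at which two live coordinates have $|m_i-m_j|>\vartheta$, it increases by at least $c_1^2\vartheta^3$. There are at most $C$ such times, and we discard them too.

At a time not discarded, let $I=I_s$ and let $\tilde p$ be $p_I$ normalized to have mass one. By (10) and the bounds on the second derivatives of $r$, the entries of $R(p)-R(\tilde p)$ have absolute sum at most $C\vartheta$. For the trace norm $\|\cdot\|_*$ we have [18, Theorem 3.4]
$$|\det(\mathrm{Id}+B)-\det(\mathrm{Id}+B')|\le\|B-B'\|_*\,e^{1+\|B\|_*+\|B'\|_*}.$$
Hence $|\mathcal D(p)-\mathcal D(\tilde p)|\le C\vartheta$.

The matrix $R(\tilde p)$ is supported on $I\times I$. Restrict all matrices to $I$, and put $D=\operatorname{diag}m(\tilde p)$ and $\Pi=\operatorname{diag}\tilde p-\tilde p\tilde p^\top$. Since $p^+\propto p\,m^2$, the matrices $3\,\mathrm{Id}+R$ and $\mathrm{Id}+2D^{-1}M\Pi$ induce the same map modulo constants. On constants their eigenvalues are $3$ and $1$. Therefore
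$$3^{|I|-1}\mathcal D(\tilde p)=|\det(\mathrm{Id}+2D^{-1}M\Pi)|.$$

The diagonal entries of $D$ lie in $[c,1]$ and differ by at most $C\vartheta$. Replacing them all by one of them, $\bar m$, changes the determinant by at most $C\vartheta$. The eigenvalues of $M\Pi$ are nonnegative, so
$$\det(\mathrm{Id}+2\bar m^{-1}M\Pi)\ge1+2\operatorname{tr}(M\Pi)\ge1+c(1-\|\tilde p\|^2)\ge1+cc_1.$$
The last step uses $|I|\ge2$. Choosing $\vartheta$ small proves (13).

**Step 4: change of variables.** Let $\varrho$ be the density of $x(0)$, and let $G=3^{-t}F^t$, so that $G(x(0))=x(0)+h(t)$. In the variables $y_j=\log Z_j^2$, we have $\log\varrho=\sum_j(y_j-e^{y_j})/2$ up to a constant. On the event $\mathcal Z$ of Lemma A.1, (4), (5) and (9) give
$$\log\frac{\varrho(x)}{\varrho(G(x))}\le C\sum_j|h_j(t)|(1+Z_j^2)\le C+C\sum_s3^{-s}\sum_jp_j(s)Z_j^2\le C\log(\ell/\delta).\tag{14}$$

For $2\le k\le N$, let $t_k$ be the number of times $s<t$ with $|I_s|\ge k$. Then $\sum_{s<t}(n_s-1)=\sum_kt_k$. Fix the values $t_2,\dots,t_N$. Let $U$ be the set of starting points in $\mathcal Z$ that have these values and satisfy $|I_t|\ge2$. By (13),
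$$|\det DG|\ge\ell^{-C}(1+\gamma)^t\prod_k3^{-t_k}\qquad\text{on }U.\tag{15}$$

If $t_k\ge1$, then at least $k$ coordinates are live at time $s=t_k-1$. Also $\|G(x(0))-3^{-s}x(s)\|_\infty\le\Lambda3^{-s}$. So the $k$ largest coordinates of $G(x(0))$ lie within $C3^{-t_k}$ of one another. On $\mathcal Z$ they are at most $\log(C\ell)$. Lemma A.2 now gives
$$\int_{G(U)}\varrho\le\ell^C\prod_k3^{-t_k}.\tag{16}$$

Since $G$ is injective, (14)–(16) yield $\int_U\varrho\le(\ell/\delta)^C(1+\gamma)^{-t}$. Summing over the possible values of $t_2,\dots,t_N$,
$$\mathbb P(|I_t|\ge2)\le\delta+(t+1)^N(\ell/\delta)^C(1+\gamma)^{-t}.$$
This is at most $2\delta$ for $t=\lceil C\log(\ell/\delta)\rceil$. Replacing $\delta$ by $\delta/2$ finishes the proof. ∎

## 7 Proof of Theorem 1

Let $\Gamma=\mathbb E_nSS^\top-\mathrm{Id}$ and $\alpha(w,b)=\mathbb Eg'(\langle w,S\rangle+b)$. Define the sampling error
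$$\xi(w,b)=(\mathbb E_n-\mathbb E)\big[S\,g(\langle w,S\rangle+b)-g'(\langle w,S\rangle+b)\,w\big]-\alpha(w,b)\Gamma w.$$
We work on the event of Lemma A.4, and put $\eta=C\sqrt{d\log n/n}$ with $C$ large. On that event $\|\Gamma\|$ and $\|\mathbb E_nS\|$ are at most $\eta$. Applying the lemma to $\xi$ and its derivative shows that $\xi$ is bounded by $\eta$ and is $\eta$-Lipschitz on $\{\|w\|\le2,\ |b|\le1\}$. Our sample sizes ensure $\eta\le1/d$.

**Step 1: centering and whitening.** In (2), write $u=u_t$, $v=v_t$ and $b=-\langle v,\mathbb E_nS\rangle$. Then $v=(1+O(\eta))u$ and $b=O(\eta)$. The expression in braces equals
$$T(v,b)+\xi(v,b)+\big(\alpha(v,b)-\mathbb E_ng'(Y)\big)\Gamma v-\big(b\,\mathbb E_ng'(Y)+\mathbb E_ng(Y)\big)\mathbb E_nS.$$
By symmetry $\mathbb Eg(\langle v,S\rangle)=0$, so $\mathbb E_ng(Y)=O(\eta)$. The last two terms therefore have norm $O(\eta^2)$.

We also have $\xi(v,b)=\xi(u)+O(\eta^2)$ and $\widehat\Sigma^{-1}=\mathrm{Id}+O(\eta)$. Lemma 1 gives $T(v,b)=T(u)+O(\eta\|u^3\|)$. Both $\eta$ and $\|u^3\|$ are at most $\|u\|_\infty$, so
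$$u_{t+1}=\mathsf N\big(T(u_t)+\xi(u_t)+\zeta_t\big),\qquad\|\zeta_t\|\le C\eta\|u_t\|_\infty,\qquad\|u_0-w_0\|\le C\eta.\tag{17}$$

**Step 2: leaving out sets of sources.** Fix $w_0$ as in Lemma 5. For a large constant $L$, put
$$\epsilon_t=L^{t+1}\eta d,\qquad\mathcal K_t=\{u:\ u-w_t\preceq\epsilon_tw_t\}.$$
The hypothesis on $n$ makes $\epsilon_{t_0}$ smaller than any prescribed constant. Each $\mathcal K_t$ is closed, convex and independent of the data. For each nonempty $J\subseteq[d]$, define $w_0^J=w_0$ and
$$w_{t+1}^J=\operatorname{Proj}_{\mathcal K_{t+1}}\mathsf N\Big(T(w_t^J)+\xi\big((w_t^J)_{-J}\big)_{-J}\Big),$$
where the projection is Euclidean and $\mathsf N(0)=0$. This sequence does not depend on the sampled values of the sources in $J$.

Let $v=(w_t^J)_{-J}$ and $k=|J|$. For $i\in J$,
$$\xi_i(v)=\mathbb E_n[S_i\chi],\qquad\chi=g(\langle v,S\rangle)-\alpha(v)\langle v,S\rangle.$$
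Condition on the sampled sources outside $J$ and on the absolute values of those in $J$. The remaining signs are independent and uniform. So the $\xi_i(v)$, $i\in J$, are independent and sub-Gaussian, with variance proxies $\mathbb E_n[S_i^2\chi^2]/n$.

These proxies are determined by the conditioning, and on the event of Lemma A.4 they are at most $C/n$. Whenever that bound holds, $\mathbb E\exp(n\xi_i(v)^2/(4C))\le\sqrt2$. Markov's inequality then shows that $\|\xi(v)_J\|^2>C'k\log n/n$ has conditional probability at most $n^{-3k}$.

There are at most $d^k$ sets of size $k$, and $t_0\le n$. So, at a further cost of $C/n$ in probability,
$$\big\|\xi\big((w_t^J)_{-J}\big)_J\big\|\le\eta\sqrt{|J|/d}\qquad\text{for all }J\text{ and all }t<t_0.\tag{18}$$

**Step 3: induction.** We show that, for $t\le t_0$,
$$u_t\in\mathcal K_t,\qquad\|u_t-w_t^J\|\le\epsilon_t\|w_t\|_{(|J|)}\quad\text{for all }J\neq\emptyset.\tag{19}$$
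For $t=0$ this follows from (17) and $\|w_0\|_{(1)}\ge d^{-1/2}$.

Assume (19) at time $t<t_0$. Write $u=u_t$, $u'=w_t^J$, $w=w_t$ and $k=|J|$. By the Lipschitz bound on $\xi$, (18) and Lemma A.5(a),
$$\big\|\xi(u)-\xi(u'_{-J})_{-J}\big\|\le\eta\big(\|u-u'\|+\|u'_J\|\big)+\eta\sqrt{k/d}\le4\eta\|w\|_{(k)}.\tag{20}$$
The vector on the left agrees with $\xi(u)$ on $J$. Since $J$ is arbitrary,
$$\xi(u)\preceq4\eta w.\tag{21}$$

Let $\sigma=\|T(w)\|$. Regularity and Lemma A.5(a) give $w^3\preceq C\sigma w_{t+1}$ and $w\preceq Cd\sigma w_{t+1}$. Put
$$y=T(u)+\xi(u)+\zeta_t,\qquad y'=T(u')+\xi(u'_{-J})_{-J}.$$
Apply Lemma A.5(b) to the pair $u,w$, with $d$ in place of $k$. Together with (17), (21) and $\eta d\le\epsilon_t$, it gives
$$y-T(w)\preceq C\epsilon_t\sigma\,w_{t+1}.$$
Hence $\|y\|=\sigma(1+O(\epsilon_t))$ and $u_{t+1}-w_{t+1}\preceq C\epsilon_tw_{t+1}$. If $L\ge C$, then $u_{t+1}\in\mathcal K_{t+1}$.

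Both $u$ and $u'$ lie in $\mathcal K_t$. Together with (19), this gives $\|u-u'\|_{(l)}\le2\epsilon_t\|w\|_{(\min(l,k))}$ for every $l$. So Lemma A.5(b), (17) and (20) give
$$\|y-y'\|\le C\epsilon_t\sigma\|w_{t+1}\|_{(k)}.$$
Finally, $\|\mathsf N(y)-\mathsf N(y')\|\le2\|y-y'\|/\|y\|$. The projection onto $\mathcal K_{t+1}$ is nonexpansive and fixes $u_{t+1}$. This proves (19) at time $t+1$, and with it Lemma 5.

**Step 4: the final phase.** Condition on a $t_0$-good $w_0$ supplied by Lemma 3. In both parts of the theorem, the sample size meets the hypothesis of Lemma 5. It also makes the failure probability there at most $1/2$ in part (a) and at most $\delta$ in part (b). Outside that failure event, $\|(u_{t_0})_{-i}\|\le\rho_0$.

Put $a_t=\|(u_t)_{-i}\|$. By (7) and (17), the iterates stay in the cone from time $t_0$ on, and
$$a_{t+1}\le\max(2C_1a_t^3,\ C\eta).$$
Since $\sqrt{2C_1}\,\rho_0\le1/2$, we have $a_t\le C\eta$ after $C\log\log n$ further steps and at all later times. In part (b), replace $\delta$ by $\delta/2$. ∎

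**Remark 2.** For the variant in Lemma 4(b), the Fuk–Nagaev inequality stated in the appendix bounds every coordinate of the sampling error by $\eta/\sqrt d$ during the first $n$ steps, with probability at least $1-C/n$. This gives (21) directly, so Theorem 1 holds for that variant at times $t\le n$. Its sample threshold per step is therefore $d^3$, up to logarithmic factors.

## 8 Discussion

Theorem 1 shows that FastICA, as it is usually run, finds a source from $d^3\,\mathrm{polylog}(d)$ samples in a doubly logarithmic number of steps. The uniform bound on the sampling error, of order $\sqrt{d/n}$, would alone require $n\gtrsim d^4$, because the first signal has entries of order $d^{-3/2}$. The factor $d$ is saved by (21): the error at the current iterate is no more concentrated than the iterate itself.

Several questions remain open. Our lower bound on the sample size is proved only for fresh samples and exact whitening, so it does not exclude that reusing data helps. Outside the scale mixtures we obtain only a constant probability of success. We do not treat skewed sources, Gaussian coordinates, or the extraction of all components by deflation. Finally, the exponents of the logarithmic factors depend on $K$.

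## A Appendix

Both nonlinearities are odd and have bounded derivatives of all orders.

*Proof of Lemma 1.* Taylor's formula and $\mathbb ES_i=\mathbb ES_i^3=0$ give, for smooth $f$ with bounded derivatives,
$$\mathbb E[S_if(S_i)-f'(S_i)]=\mathbb E\int_0^1\Big(\tfrac12S_i^4(1-y)^2-S_i^2(1-y)\Big)f'''(yS_i)\,dy=:\int f'''\,d\nu_i.$$
The signed measure $\nu_i$ is symmetric, has mass $\kappa_i/6$, and satisfies $\int(1+s^2)\,d|\nu_i|\le C$. Applying this identity conditionally on the other sources,
$$A_i(w,b)=\int\mathbb Eg'''\big(w_is+\langle w_{-i},S\rangle+b\big)\,d\nu_i(s),\qquad\bar A_i(a)=\int\mathbb Eg'''\big(as+\sqrt{1-a^2}\,W\big)\,d\nu_i(s).$$
Boundedness, the Lipschitz property, evenness and continuity follow.

Lindeberg's replacement of the $S_j$, $j\ne i$, by Gaussians costs at most $C\sum_{j\ne i}w_j^4$. This gives the first inequality. The second follows from Taylor's formula and the symmetry of $\nu_i$. Finally $g_3=2H'(1)<0$, by the formula for $H$ below. ∎

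*Proof of Lemma 2.* The function $g'$ is the characteristic function of the density $\omega/(2\sinh(\pi\omega/2))$ for tanh, and of $\omega^2e^{-\omega^2/2}/\sqrt{2\pi}$ for Gauss. Substituting $s=\omega^2/2$ gives
$$\mathbb Eg'(\sqrt y\,W)=\int e^{-sy}\mu(s)\,ds=H(y).$$
Given $\tau$, the variable $\langle w,S\rangle$ is Gaussian with variance $V=\sum_jp_j\tau_j$. Stein's lemma therefore gives $T_i(w)=-w_i\,\mathbb E[(1-\tau_i)H(V)]$. Independence of the $\tau_j$ turns this into the stated integral.

Under the law of $\tau_j$ tilted by $e^{-y\tau_j}$, the mean is $1-\varphi_j(y)$ and the variance is $\varphi_j'(y)$. Also $\varphi_j(0)=0$. This gives the bounds on $\varphi_j$, and Jensen's inequality gives $\Phi\ge e^{-s}$.

For $y\le1$ and an independent copy $\tau_i'$,
$$\varphi_i'(y)\ge\tfrac12\mathbb E\big[(\tau_i-\tau_i')^2e^{-\tau_i-\tau_i'}\big]\ge c.$$
The last step is Jensen's inequality under the weight $(\tau_i-\tau_i')^2$. Integrating over $s\le1$ gives $m_i\ge cp_i$. The upper bound follows from Lemma 1. ∎

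*Proof of Lemma 4.* Part (a) was proved in Section 6.1. For (b) we may assume that $d$ is large. We use the Fuk–Nagaev inequality [12]: the average of $n$ i.i.d. centered variables with twelfth moment at most $C$ exceeds $y$ in absolute value with probability at most $2e^{-cny^2}+Cn^{-11}y^{-12}$.

Fix a unit $w$ with $\|w\|_\infty\le C_3\sqrt{(\log d)/d}$. The next iterate is $\mathsf N(T(w)+\mathbb E_nU)$, where
$$U=S\,g(\langle w,S\rangle)-g'(\langle w,S\rangle)w-T(w).$$
If the constant in the upper bound on $n$ is small enough, then $\|T(w)\|_\infty\le\sqrt{(\log d)/n}$. Hence $\|T(w)+\mathbb E_nU\|_\infty\le C\sqrt{(\log d)/n}$ with probability at least $1-C/d$.

The covariance of $U$ has norm at most $C$. Its trace is at least $cd$, because $\mathbb Eg(\langle w,S\rangle)^2\ge c$ by Lindeberg's replacement and $\mathbb E|\|S\|^2-d|\le C\sqrt d$. So $n\|\mathbb E_nU\|^2$ has mean at least $cd$ and variance at most $Cd+Cd^2/n\le Cd$. The component of $\mathbb E_nU$ along $T(w)$ has second moment at most $C/n$. By Chebyshev's inequality, $\|T(w)+\mathbb E_nU\|\ge c\sqrt{d/n}$ with probability at least $1-C/d$.

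The constants in these two norm bounds do not depend on $C_3$. So for $C_3$ large, the next iterate obeys the same bound as $w$. The uniform start obeys it with probability at least $1-C/d$. A union bound over $t\le\sqrt d$ finishes the proof. ∎

**Lemma A.1.** *There is an event $\mathcal Z$ of probability at least $1-\delta$ on which $\max_jZ_j^2\le C\ell$ and every probability vector of the form (5) satisfies*
$$\sum_jp_jZ_j^2\le C\min(q,\log d)+C\log(1/\delta).$$
*If moreover $d\ge C\delta^{-3}$ and $q\le c\log d$, then $\|p\|_\infty\le d^{-1/4}$ on $\mathcal Z$.*

*Proof.* By Markov's inequality, $\sum_je^{Z_j^2/4}\le3d/\delta$ with probability at least $1-\delta/2$. Then $\max_jZ_j^2\le C\ell$. This settles the cases $d<C\delta^{-3}$ and $q>\frac14\log d$.

In the remaining case, $d\,\mathbb P(Z_1^2\ge q)\ge de^{-2q}\ge\sqrt d$. By Chebyshev's inequality, at least $de^{-2q}/2$ of the $Z_j^2$ exceed $q$, simultaneously for all such $q=3^t$, except with probability $4(\log d)/\sqrt d\le\delta/2$. Then
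$$p_j\le\frac{(CZ_j^2/q)^q}{d}\le\frac{C^qe^{Z_j^2/8}}{d}\le C^qd^{-1/3},$$
which gives the second claim. Jensen's inequality gives the first:
$$\tfrac18\sum_jp_jZ_j^2\le\log\sum_jp_je^{Z_j^2/8}\le\log(3C^q/\delta).\qquad∎$$

**Lemma A.2.** *Let $x_{[1]}>x_{[2]}>\cdots$ be the ordered coordinates of $x(0)$. For $2\le N'\le d$ and $s_2,\dots,s_{N'}>0$,*
$$\mathbb P\big(x_{[1]}\le\log(C\ell),\ \ x_{[k-1]}-x_{[k]}\le s_k\text{ for }2\le k\le N'\big)\le\prod_{k=2}^{N'}C'k\ell s_k.$$
*For $0<\Lambda\le\log d$, we have $\mathbb P(x_{[1]}-x_{[2]}\ge\Lambda/\log d)\ge e^{-C\Lambda}/2$.*

*Proof.* The hazard rate of $|Z_j|$ at $z$ is at most $1+z$. So the hazard rate of $x_j(0)$ at $y$ is at most $C(1+e^y)$.

Condition on $x_{[k]},x_{[k+1]},\dots$ and their indices. The other $k-1$ coordinates are then independent, each conditioned to exceed $x_{[k]}$. The probability that one of them lies within $s_k$ of $x_{[k]}$ and below $\log(C\ell)$ is at most $C'k\ell s_k$. Multiplying over $k$ proves the first claim.

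For the second, take $k=2$ and note that $x_{[2]}\le\log(C\log d)$ with probability at least $1/2$. On the following interval of length $\Lambda/\log d$, the hazard rate is at most $C\log d$. ∎

**Lemma A.3.** *Let $F$ be as in Section 6.2, and let $\operatorname{osc}z=\max_jz_j-\min_jz_j$. Then $\operatorname{osc}(DF(x)z)\ge c\operatorname{osc}z$ for all $x$ and $z$.*

*Proof.* We may assume $\sum_jp_jz_j=0$, $z_i=\max z=a$, $z_l=\min z=-b$ and $a+b=1$. Let $\langle\cdot\rangle_i$ denote the average over $s$ under the density proportional to $\varphi_i(sp_i)\Phi\mu$. Differentiating $p^+\propto p\,m^2$ shows that, up to a term common to all coordinates,
$$(DFz)_i=(1+2e_i)z_i-2\sum_j\beta_{ij}z_j,$$
where
$$e_i=\Big\langle\frac{sp_i\varphi_i'(sp_i)}{\varphi_i(sp_i)}\Big\rangle_i,\qquad\beta_{ij}=\big\langle sp_j(1-\varphi_j(sp_j))\big\rangle_i\in[0,\,p_j\langle s\rangle_i].$$
By Lemma 2, $e_i\ge c$, and $\langle\cdot\rangle_i$ gives mass at least $c$ to $[1/2,1]$. Put $\beta_i=\sum_j\beta_{ij}$. The derivative in $s$ of $s\varphi_i(sp_i)\Phi\mu$ integrates to zero, so
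$$\beta_i=1+e_i+\langle s\mu'/\mu\rangle_i.$$
The same statements hold with $l$ in place of $i$.

For tanh, $s\mu'/\mu=-\frac y2\coth y$ with $y=\pi\sqrt{s/2}$. So $1+2e_i-2\beta_i=\langle y\coth y-1\rangle_i\ge c$, and
$$(DFz)_i-(DFz)_l\ge(1+2e_i-2\beta_i)a+(1+2e_l-2\beta_l)b\ge c.$$

For Gauss, $\beta_i+\langle s\rangle_i=3/2+e_i$. The positive parts satisfy $z_j^+\le a(z_j+b)$, so $\sum_jp_jz_j^+\le ab$. Thus $\sum_j\beta_{ij}z_j$ is at most both $a\beta_i$ and $ab\langle s\rangle_i$, and hence at most $(3/2+e_i)ab/(1+b)$. In the same way, $-\sum_j\beta_{lj}z_j\le(3/2+e_l)ab/(1+a)$. Since $ab\le1/4$,
$$(DFz)_i-(DFz)_l\ge1-\frac{9ab}{2+ab}+\frac{2e_ia}{1+b}+\frac{2e_lb}{1+a}\ge e_ia+e_lb\ge c.\qquad∎$$

**Lemma A.4.** *Let $S'=(S,1)\in\mathbb R^{d+1}$ and $n\ge16d^3\log^2n$. With probability at least $1-Cd^3\log^2n/n$, we have $\max_i\|\mathbb E_n[S_i^2S'S'^\top]\|\le C$, and*
$$\big|(\mathbb E_n-\mathbb E)\big[\langle y,S'\rangle\langle y',S'\rangle f(\langle z,S'\rangle)\big]\big|\le C\sqrt{d\log n/n}$$
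*for all unit $y,y'$, all $\|z\|\le3$ and all $f\in\{1,g,g',g''\}$.*

*Proof.* The matrix $\mathbb E[S_i^2S'S'^\top]$ is diagonal with bounded entries. The squared Frobenius distance of its empirical version from it has mean at most $Cd^2/n$. Markov's inequality and a union bound over $i$ give the first claim.

Let $B=\sqrt{n/(d\log n)}\ge4d$. Rosenthal's inequality gives $\mathbb E(\|S\|^2-d)^6\le Cd^3$, so
$$\mathbb P(\|S'\|^2>B)\le Cd^6\log^3n/n^3.$$
Multiply each function by $\mathbf 1\{\|S'\|^2\le B\}$. Except with probability $Cd^6\log^3n/n^2$, no sample average changes. By Cauchy–Schwarz, the expectations change by at most $C/\sqrt n$.

The truncated functions are bounded by $CB$, have variance at most $C$, and are $Cn$-Lipschitz in $(y,y',z)$. Take an $n^{-2}$-net, of size $e^{Cd\log n}$. With probability at least $1-1/n$, Bernstein's inequality bounds all deviations by
$$C\sqrt{d\log n/n}+CBd\log n/n\le C'\sqrt{d\log n/n}.\qquad∎$$

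**Lemma A.5.** *Let $w$ be a unit vector and $k\in[d]$.*

*(a) $\sqrt{k/d}\le\|w\|_{(k)}\le\|w^3\|_{(k)}/\|w^3\|\le d\,\|w^3\|_{(k)}$.*

*(b) Suppose $u,u'\preceq2w$ and $\|u-u'\|_{(l)}\le\epsilon\|w\|_{(\min(l,k))}$ for all $l$. Then $\|T(u)-T(u')\|_{(l)}\le C\epsilon\|w^3\|_{(\min(l,k))}$ for all $l$.*

*Proof.* Let $J$ index the $k$ largest $|w_j|$. The first inequality in (a) is immediate. The second follows by summing $w_i^2w_j^6\le w_i^6w_j^2$ over $i\in J$ and $j\notin J$. The third holds because $\|w^3\|\ge1/d$.

For (b) we use a product rule: if $x\preceq x'$ and $y\preceq y'$, and $|x'|,|y'|$ are similarly ordered, then $xy\preceq x'y'$. This follows from the rearrangement inequality and two summations by parts. Now write
$$T(u)-T(u')=(u^2+uu'+u'^2)(u-u')A(u)+u'^3\big(A(u)-A(u')\big).$$
The hypothesis says that $u-u'\preceq\epsilon w_J$. By the product rule and Lemma 1, the first term is $\preceq C\epsilon w_J^3$. By Lemma 1 again, the second term has $(l)$-norm at most $C\epsilon\|w\|_{(k)}\|w^3\|_{(l)}$. By part (a), this is at most $C\epsilon\|w^3\|_{(\min(l,k))}$. ∎
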